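# Enforcing Topological Constraints on Many Labels: Minimal Perturbation of Unary Energies in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal perturbation topological prediction enforces a known topology on a binary segmentation by changing the unary potentials as little as possible. We study it for any number of labels, in the setting where the binary method is exact: two dimensions, no pairwise terms, the L∞ norm, and region boundaries that may pass through pixels. Every label has upper bounds on its numbers of components and holes. We give a polynomial-time algorithm when all finite component bounds equal one, and also when at most two of them are finite. The hole bounds are arbitrary. The algorithm is exact if each pixel specifies a label and a confidence. In general it is within a factor κ of the optimum, where κ bounds the ratio between the most and the least expensive change of label at a pixel. No smaller factor is achievable unless P = NP, even with three labels. The problem is also NP-hard when arbitrarily many labels may have two components each.

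## 1. Introduction

This paper concerns segmentations with many labels, each of known topology. In a parcellation of the cortex, or in an image of touching cells, every label should form a single region.

Chen, Freedman and Lampert [8] proposed to enforce such knowledge by perturbing the unary potentials. For two labels and no pairwise terms they find the smallest L∞ perturbation: each component and each hole has a robustness, and the least robust ones are eliminated. They expected the idea to carry over to multi-label segmentation, where the topology of each label region can be computed and influenced.

However, labels compete for space. Consider a ring of six confident pieces labeled 1, 2, 3, 1, 2, 3, with no preference for any label inside or outside it. Any one label can be connected at no cost. So can any union of labels, together with its complement. Yet the inside and the outside can each connect only one of the three labels. Every binary subproblem has optimum zero, while the multi-label problem does not.

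We make three contributions, all for unary energies in two dimensions with sub-pixel boundaries:

1) We give a polynomial-time algorithm that makes any number of labels connected, with arbitrary bounds on their holes. It exactly minimizes the largest confidence of a changed pixel. This is the minimal perturbation when each pixel specifies a label and a confidence, and a κ-approximation in general.

2) We obtain the same guarantee for arbitrary component bounds on two labels, while all other labels have only hole bounds. Here a min–max formula replaces robustness.

3) We prove that κ is the exact threshold of approximability. We also prove that allowing two components for each of many labels makes the problem NP-hard.

### 1.1. Related Work

Bauer et al. [2] simplify scalar functions on surfaces optimally. The corresponding problem for sublevel sets in three dimensions is NP-hard [1]. If cells cannot be subdivided, keeping just two labels connected is NP-hard on planar graphs [15]. For several classes, Byrne et al. [6] use a loss built from the persistent homology of single classes and pairs of classes. To our knowledge, no earlier method for three or more labels guarantees these topological bounds together with an optimal perturbation.

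The closest results come from graph drawing. Van Goethem et al. [14] characterize when two colors can both be connected on a grid of subdivisible cells. They ask about minimizing the number of components and about more colors. Kratochvíl and Ueckerdt [16] show that routing many disjoint connectors inside prescribed regions is NP-complete. Fulek et al. [12] apply matroid intersection to clustered planarity with small faces, and we also use that tool in Section 3.3.

Clustered planarity was shown to be polynomial by Fulek and Tóth [13]. Bläsius, Fink and Rutter [4] gave a simpler algorithm through *synchronized planarity*. These algorithms choose where each component of the graph lies, whereas islands of confident pixels have fixed positions. Fulek [11] handles fixed positions when the adjacency of the clusters is also prescribed. Relative positions in simultaneous embeddings are treated in [5] and, recently, in [17]. Our subroutine in Section 3.5 takes its three operations and its termination argument from [4]. We add face names, which preserve positions, and we give the full proof.

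## 2. Segmentation with Topological Constraints

We complete the image to a sphere Σ by one outer pixel, which normally carries the background. Pixels are polygonal discs, and exactly three meet at each corner. This covers generic superpixels, and also the square grid with 6-connectivity (shift every other row by half a pixel).

The labels are 1, …, k. Pixel i has rational potentials θ_i(ℓ), and we put

Δ_i(ℓ) = θ_i(ℓ) − min θ_i.

A *segmentation* S is a family of compact polygonal surfaces S_1, …, S_k that have disjoint interiors and cover Σ. A region S_ℓ may be empty or disconnected. Its boundary may run through pixels, in keeping with the continuous domain of [8, Section 3]. Define

cost(S) = max { Δ_i(ℓ) : S_ℓ meets the interior of pixel i }.

Suppose the potentials may be changed by at most ε at each point. Then S can be made a minimizer of the unary energy exactly when cost(S) ≤ 2ε.

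### 2.1. Encoding topological properties

Let β₀(S_ℓ) be the number of components of S_ℓ. Let β₁(S_ℓ) be its number of holes: one less than the number of components of Σ∖S_ℓ, or zero if S_ℓ = Σ.

Each label has bounds b_ℓ ≥ 1 and h_ℓ ≥ 0, possibly infinite. A segmentation is *feasible* if β₀(S_ℓ) ≤ b_ℓ and β₁(S_ℓ) ≤ h_ℓ for every ℓ. Constant segmentations are always feasible.

**Problem 1 (Multi-label minimal perturbation).** Find a feasible segmentation of minimum cost. We call this cost OPT.

Fix a minimizing label y_i at each pixel. Its *margin* and *range* are

m_i = min_{ℓ≠y_i} Δ_i(ℓ),  M_i = max_ℓ Δ_i(ℓ).

A potential is of *Potts type* if m_i = M_i, so that it specifies a label and a confidence. Every binary potential is of this type. An instance has *spread at most κ* if M_i ≤ κ m_i for all i. A segmentation *changes* pixel i if it uses a label other than y_i there.

**Theorem 1.** *Suppose that*

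*(A) every finite b_ℓ equals 1, or*

*(B) at most two of the b_ℓ are finite.*

*For arbitrary k and arbitrary hole bounds, one can compute in polynomial time a feasible segmentation that minimizes the largest margin of a changed pixel. Its cost is at most κ·OPT on instances of spread at most κ. In particular, it solves Problem 1 exactly for potentials of Potts type.*

For k = 2, case (B) recovers the optimality theorem of [8] for piecewise constant functions.

**Theorem 2.**

*(a) Fix k ≥ 3 and a potential θ with margin m and range M > m. Number the labels so that θ is smallest at 1, second smallest at 2, and largest at 3. Let b_1 = b_3 = 1, and fix the other bounds arbitrarily. It is NP-hard to distinguish OPT ≤ m from OPT ≥ M, even on grids where every potential equals θ or is of Potts type.*

*(b) If k is part of the input and every b_ℓ is 2 or ∞, it is NP-hard to decide whether OPT = 0, even for potentials of Potts type.*

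Part (a) applies within both (A) and (B). Taking θ = (0, 1, κ), for rational κ > 1, shows that the factor in Theorem 1 cannot be improved unless P = NP. Moreover, adding any single potential to the class of Potts type makes exact solution NP-hard.

## 3. The Algorithm

For a threshold t, call pixel i *confident* if m_i > t and *uncertain* otherwise. We decide whether some feasible segmentation keeps all confident pixels unchanged, and we search over t ∈ {0} ∪ {m_i}. If no pixel is confident, a constant segmentation works. Assume from now on that some pixel is confident.

### 3.1. From pixels to a plane graph

Let G be the plane graph with a vertex labeled y_i for each confident pixel i, and an edge across each side shared by two confident pixels. It has one face for each component of the uncertain area. It also has a triangular face for each corner of three confident pixels. In general G is disconnected.

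**Lemma 1.** *The component bounds can be met while keeping the confident pixels if and only if noncrossing arcs can be added to G so that each label ℓ induces at most b_ℓ components.*

*Proof.* Given a segmentation, join the confident pieces in each component of S_ℓ by disjoint arcs through its interior. Arcs of different labels are then disjoint as well.

Conversely, suppose the arcs are given. Discard those in the triangular faces at corners, since their ends are already adjacent. Discard also those whose ends have different labels. Thicken each remaining arc and give it the label of its ends. Give every leftover region the label of a neighboring region. This creates no new component. ∎

### 3.2. Removing holes

Let L_ℓ be the union of the confident pixels labeled ℓ. Let c_ℓ count the components of Σ∖L_ℓ that contain a confident pixel. Put h*_ℓ = max(c_ℓ − 1, 0).

**Lemma 2.** *Every segmentation that keeps the confident pixels has β₁(S_ℓ) ≥ h\*_ℓ. It can be transformed in polynomial time to attain equality for all labels at once, without increasing any β₀(S_ℓ).*

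*Proof.* The set Σ∖S_ℓ lies in Σ∖L_ℓ and meets each of the c_ℓ components. This gives the lower bound. For the transformation, apply two moves as long as possible.

*Fill.* Suppose Σ∖S_ℓ has several components and one contains no confident pixel. Relabel that component ℓ. Then S_ℓ loses a hole and gains no component. Other labels only lose entire components.

*Cut.* Suppose two components of Σ∖S_ℓ lie in the same component of Σ∖L_ℓ. Take a generic path between them in Σ∖L_ℓ. Some subarc crosses S_ℓ and joins two different components of Σ∖S_ℓ. Its interior lies in the uncertain area. Let j and j′ be the labels at its ends, and relabel a thin strip along it by j.

The subarc joins two boundary circles of one component of S_ℓ. Hence S_ℓ loses a hole and keeps its number of components. If j ≠ j′, then S_j only grows a finger. If j = j′, the strip joins two different components of S_j and creates no hole.

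Each move decreases the total number of holes. When neither applies, Σ∖S_ℓ has at most max(c_ℓ, 1) components for every ℓ.

We perform the moves on the combinatorial overlay of the segmentation with the boundaries of the sets L_ℓ. A cut stays in one face of this overlay and adds a constant number of edges. The final plane map therefore has polynomial size. It can be drawn at the end, since a straight-line drawing of part of a plane graph extends, within a given compatible embedding, with linearly many bends per edge [7]. ∎

The hole bounds thus reduce to the tests h*_ℓ ≤ h_ℓ. It remains to find the arcs of Lemma 1.

### 3.3. Component bounds on two labels

In case (B), only arcs of two labels matter, say 1 and 2. Walk around a boundary component of a face of G and record the corners with these labels. If two consecutive corners have the same label, an arc along the boundary joins them and obstructs nothing. Add these arcs and regard joined corners as one.

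Each boundary component now reads as the empty word, a single letter, or (12)^q with q ≥ 1. We call a component of the last kind *mixed*. For a face F, let n_ℓ be the number of its boundary components that contain ℓ. Define

cap(F) = Σ_{mixed} (q − 1) + max(n_1 − 1, 0) + max(n_2 − 1, 0).

A *chord* is a pair of equally labeled corners of one face. A set of chords is a *forest* if it is acyclic on the current components of the two labels. Its chords may cross.

**Lemma 3.** *Let a disc have boundary word (12)^q, and let its ℓ-corners be partitioned into p_ℓ classes. Suppose 0 ≤ x_ℓ < p_ℓ and x_1 + x_2 < q. Then there are noncrossing chords, x_ℓ of label ℓ, that are acyclic on the classes.*

*Proof.* By symmetry assume x_1 ≥ x_2. If x_2 = 0, use chords between consecutive 1-corners.

Otherwise p_1 ≥ 2. Hence at least p_1 > x_2 of the 2-corners have their two neighbors in different classes. We claim that one of these can be deleted while leaving more than x_2 classes of label 2. This is clear if p_2 > x_2 + 1. If p_2 = x_2 + 1, then p_2 < q, so at most p_2 − 1 = x_2 corners of label 2 are alone in their class. The claim follows.

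Cut this corner off by the chord between its neighbors. This lowers q, p_1 and x_1 by one and preserves the hypotheses. Proceed by induction. ∎

**Lemma 4.** *A noncrossing forest has at most cap(F) chords in each face F. Conversely, any forest with this property can be replaced by a noncrossing forest with at least as many chords of each label.*

*Proof.* The first claim is immediate if F has no mixed component. Otherwise let F have c mixed components, with exponents summing to Q, and s single-letter components. Then cap(F) = Q + c − 2 + s.

Treat the corners as points. Join consecutive corners of mixed components by 2Q boundary edges, and contract the chords. This gives a bipartite plane multigraph. Exactly c of its faces are the holes of F bounded by the mixed components. Every edge has one side on another face, and every face has at least two sides. So there are at most c + Q faces, and Euler's formula gives at least Q − c + 2 vertices. There were 2Q + s corners, so at most Q + c − 2 + s chords were contracted.

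For the converse, treat one face F at a time. Remove its chords, say x_ℓ of label ℓ. The rest of the forest partitions the ℓ-corners of F into classes, more than x_ℓ of them if there are any. Corners on different boundary components lie in different classes, because F separates these components on the sphere.

If F has no mixed component, join all corners of each label by one of two disjoint trees. Otherwise, link the mixed components in a chain by pairs of adjacent parallel arcs, one arc of each label. Then attach each single-letter component to a corner of its label. We have used n_ℓ − 1 chords of label ℓ, and each has merged two classes.

Ignoring boundary components with the empty word, a disc remains. Its word is (12)^q with q − 1 = Σ_{mixed}(q_j − 1), where the q_j are the original exponents. We still need

x′_ℓ = max(x_ℓ − n_ℓ + 1, 0)

chords of label ℓ, which is less than the remaining number of classes. If both x′_ℓ are positive, the capacity bound gives x′_1 + x′_2 < q. Otherwise this inequality holds because each label has at most q classes. Lemma 3 finishes the face. ∎

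Let R_ℓ be the number of components that label ℓ must lose to meet its bound. Forests with at most R_ℓ chords of each label ℓ form a matroid. Sets of chords that respect the capacities form a partition matroid. By Lemma 4, the required arcs exist exactly when these matroids have a common independent set of size R_1 + R_2. Matroid intersection finds one in polynomial time [10].

Edmonds' min–max theorem [10], applied without the limits R_ℓ, also gives the smallest total number of components of the two labels:

max over sets 𝓕 of faces of [ n(𝓕) − Σ_{F∉𝓕} cap(F) ].

Here n(𝓕) is the number of their components after adding all chords of the faces in 𝓕. The obstruction is thus a set of faces whose joint capacity is too small.

### 3.4. Connecting many labels

In case (A), give a private label to every vertex whose label has b_ℓ = ∞. Now every label must be connected. We simplify G in three ways.

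- Contract every non-loop edge whose ends have the same label.
- A loop at a vertex p separates the sphere. Reject if a label other than that of p occurs on both sides. Otherwise solve the two sides separately, each with a copy of p and with the other side collapsed.
- Give each isolated vertex a pendant edge to a new vertex with a private label. Such an edge can be inserted into any solution.

Thus G has no isolated vertex, and every edge joins different labels. We encode its drawing by writing on each side of each edge the name of the adjacent face.

A *dart* is a directed edge, regarded as located at its tail. A *rotation system* gives a counterclockwise cyclic order of the darts at every vertex. It is *planar* if it embeds each component in a sphere.

**Problem 2 (Planarity with names).** The input consists of a loopless multigraph Γ, a finite set N of names, variables with domains in N, and the following data.

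- Each dart a has a *type* (right(a), left(a)), and reversing the dart swaps the entries. Either the entries are distinct names and a is *charged*, or both are the same variable and a is *neutral*. Darts may share variables.
- There are *pipes* (u, u′, φ), where u ≠ u′ and φ is a bijection from the darts at u to those at u′ that swaps the entries of types. Each vertex lies in at most one pipe.

Find values of the variables and a planar rotation system such that

(i) left(a) = right(a⁺) for each dart a and its successor a⁺, and

(ii) each pipe reverses the cyclic order.

Condition (i) says that each face sees a single name. Equivalently, view a dart as an arc from right(a) to left(a) in a digraph on N. Then the rotation at each vertex is a closed trail through all its darts, which we call a *tour*.

**Lemma 5.** *Connecting all labels of G reduces in polynomial time to Problem 2.*

*Proof.* Let H be obtained from G by identifying the vertices of each label ℓ into one vertex u_ℓ. Let I_ℓ consist of the vertices labeled ℓ and copies of their edges, with all far ends redirected to a new vertex u′_ℓ. Take the disjoint union of these graphs, with the natural pipes between u_ℓ and u′_ℓ. Each edge inherits the names of its two faces in G. Equal names are expressed by a variable with a one-element domain.

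We also force each original vertex in I_ℓ to have its rotation from G. If its degree is at least three, replace it by a small cycle through its darts, and give the inside of the cycle a fresh name. Each vertex of this cycle has exactly one tour. So the cycle bounds a face in every solution, and contracting it recovers the prescribed rotation.

Suppose the labels can be connected. Keep a spanning tree of arcs for each label, and let D_ℓ be a thin disc around it. Contracting all the discs embeds H. Contracting the outside of D_ℓ embeds I_ℓ, with the reverse order at u′_ℓ. Between two consecutive edges, the boundary of D_ℓ stays in one face of G. Hence (i) and (ii) hold.

Conversely, take a solution and embed each component of H in its own sphere. By (ii), we can replace a small disc D_ℓ around u_ℓ by the drawing of I_ℓ with a neighborhood of u′_ℓ removed. By (i), every resulting face sees a single name.

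The incidence graph between components and faces of G is connected. We can therefore join the spheres one at a time, by connected sums in equally named faces, away from the discs. We obtain a drawing of G on one sphere, with the original rotations and a single name in each face.

By Euler's formula, this drawing has as many faces as the original. Every face name of G occurs, so each occurs in exactly one face. The two drawings thus have the same rotations and the same grouping of boundary walks into faces. Hence they differ by a homeomorphism of the sphere.

Finally, G meets D_ℓ in disjoint stars, whose centers are the vertices labeled ℓ. As long as these are not all connected, some region of the disc touches two of their components, and we add an arc in that region. The discs are disjoint, so no arcs cross. ∎

### 3.5. Solving planarity with names

**Lemma 6.** *Problem 2 can be solved in polynomial time.*

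We first collect the tools for the proof. We reject whenever Γ is nonplanar or a domain becomes empty.

**Normalizing.** Suppose a vertex has charged darts. By (i), they must form a connected balanced digraph, and otherwise we reject. Each neutral dart at the vertex must take a name in this digraph, so we restrict its domain accordingly. If the vertex has no charged dart, all its variables must be equal. We merge them and intersect their domains.

We normalize every vertex when it is created, and never undo a restriction. Consequently, for *any* values from the domains, the darts of every present or former vertex admit a tour.

**Splicing.** Closed trails with a connected union can be merged into one, by repeatedly inserting a trail as an interval at a shared name. This preserves the cyclic order within each trail, and no two trails alternate.

**Intervals.** The *charge* of a dart is left(a) − right(a) ∈ ℤ^N, which is zero for neutral darts. If a set B of darts is an interval in a tour, it is a trail from some name s to some name t. Its total charge is then t − s.

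We define the *type of B* to be (s, t) if its charge is t − s ≠ 0. If its charge is zero, its type is neutral, with a fresh variable whose domain is N. For any other charge B cannot be an interval, and we reject if it has to be one.

**Splitting at a cut vertex.** Group the darts at u into classes A_1, …, A_p according to their blocks. Split u into vertices u_1, …, u_p carrying these classes. A rotation system is planar exactly when it is planar on the split graph and no two classes alternate at u.

If (i) holds before splitting, it holds afterwards. Indeed, each A_i has charge zero, as one sees by summing the charges at all vertices of the corresponding component of Γ − u. Some class is an interval, and hence a closed trail. Delete it and repeat. Conversely, tours at the u_i can always be spliced into a tour at u in which no classes alternate.

**Skeletons.** We use the SPQR decomposition [9]. A block decomposes into a tree of *skeletons*, glued along virtual edges. Each skeleton is a cycle, a bond (parallel edges between two poles), or a simple 3-connected graph. Planar rotation systems of the block correspond to independent choices for the skeletons. A planar 3-connected skeleton has exactly two choices, which are mirror images. At either end of a virtual edge, the darts it represents form an interval. For each vertex, its degree minus two equals the sum of these quantities over the skeletons containing it. We regard a single edge as a bond.

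*Proof of Lemma 6.* While some pipe has degree at least four, choose a pipe (u, u′, φ) of maximum degree d. Apply one of the following steps.

**Step 1: both ends are cut vertices.** Identify the darts at u and u′ through φ. The blocks at the two ends give partitions {A_i} and {B_j} of this set. Remove the pipe, and split u into vertices u_i and u′ into vertices u′_j.

Add a bipartite multigraph J with vertices v_i and w_j. For each dart a ∈ A_i ∩ B_j, it has an edge whose dart from w_j to v_i has the type of a. Add the natural pipes (u_i, v_i) and (u′_j, w_j).

Given an old solution, place the darts at u on a circle in their cyclic order. Neither partition has alternating classes. So we can draw the stars of the w_j inside the circle and those of the v_i outside. This embeds J and satisfies the new pipes. Condition (i) holds at the split vertices by the observation above, and at the vertices of J through their pipes.

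Conversely, take a new solution. A plane bipartite graph has a simple closed curve that crosses each edge once and separates its two vertex classes [4, Lemma 2]. For each component of J, list its edges along such a curve. The list is a closed trail, since the curve stays in one face between crossings. It induces the required orders on the A_i and B_j, and neither partition has alternating classes in it.

Because u was normalized, these trails have a connected union. Splice them, and use the result at u and its reverse at u′. This gives an old solution.

In the remaining steps, we may assume that u is not a cut vertex.

**Step 2: an interval is forced.** Suppose u has degree at least three in two skeletons, or degree d in a 3-connected skeleton. Then some set B of its darts, with 2 ≤ |B| ≤ d − 2, is an interval in every planar rotation system. In the first case, use a virtual edge between the two skeletons. In the second, use two neighboring darts.

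Replace u by adjacent vertices u_1 and u_2, where u_1 carries B and u_2 carries the other darts. Give the new dart from u_2 to u_1 the type of B. Do the same at u′ with φ(B), sharing the new variable if there is one. Replace the pipe by (u_1, u′_1) and (u_2, u′_2).

Expanding the two intervals turns an old solution into a new one. Contracting the two new edges does the reverse.

**Step 3: u is a pole of a bond.** In the remaining case, u has degree d in a bond with another pole v. The block consists of d branches between u and v, each containing exactly one dart at u.

*Any tour at u can be realized by changing only the rotations at u and v, while preserving planarity and (i).* To see this, split off any other blocks at v. The branch of a dart a lies between the two faces beside a. Its darts at v therefore form a trail from left(a) to right(a). Reordering the branches according to any tour at u gives a tour at v. Then splice the other blocks back in.

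If v lies in no pipe, we delete the pipe at u. By the observation just made, u can later be given the order required by u′.

Otherwise v has degree d, by maximality. So the branch of a contains exactly one dart δ(a) at v. The bijection δ always reverses the cyclic order, and in every solution it swaps the entries of types. We enforce the latter by merging variables, or reject if it is impossible. There are two cases.

- *The pipe at v is (v, v′, ψ) with v′ ≠ u.* Replace the two pipes by (u′, v′, ψδφ⁻¹). An old solution satisfies this pipe. Given a new solution, give u the order required by u′. Then v has the order required by v′.

- *We have v = u′.* The permutation π = δ⁻¹φ preserves types, and the pipe requires it to preserve the cyclic order at u. All its orbits must therefore have the same size, and otherwise we reject. If they do, delete the pipe. To restore it, choose one dart from each orbit. These darts form a connected balanced digraph, so they admit a tour a_1, …, a_s. Concatenating this tour with its successive images under π gives a tour at u that π preserves.

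**Termination.** Give weight zero to pipes of degree at most three. Give a pipe of degree d ≥ 4 weight 2d − 7 if both ends are cut vertices, and weight d − 3 otherwise. No step turns an existing vertex into a cut vertex.

Each pipe created in Step 1 has an end that is not a cut vertex, so their total weight is at most 2(d − 4). In Step 2, neither u_1 nor u_2 is a cut vertex, so weight d − 3 becomes d − 4. Step 3 deletes a pipe, or replaces weight at least 2d − 6 by at most 2d − 7.

The total weight therefore decreases in every step. There are linearly many steps, and each adds at most linearly many edges.

**The remaining instance.** Delete the pipes of degree at most two. If a pipe of degree three ends at a cut vertex, move that end to a pole of a new three-edge bond with the same types. This is equivalent, because classes cannot alternate among three darts, so every tour at that cut vertex is realizable. Now no cut vertex lies in a pipe, and we split all cut vertices.

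Decompose the blocks into skeletons. Give each virtual edge the type of the darts it represents at one of its ends, and give its twin the swapped type. Condition (i) holds in a block exactly when it holds in all its skeletons for suitable values. In one direction, take the names of the two faces beside each represented subgraph. In the other, gluing twin edges merges only equally named faces.

Call a skeleton *rigid* if it is 3-connected or a three-edge bond. After normalization, all other skeletons satisfy (i) with a suitable rotation system, whatever the values. Each rigid skeleton has two rotation systems, which we encode by a Boolean variable. An end of a pipe has degree three in exactly one skeleton, which is rigid and determines its rotation. Thus each pipe requires two Boolean variables to be equal, or to be different.

If a rigid skeleton has no charged dart, normalization has merged all its name variables, and both choices satisfy (i). If it has a charged dart, then for either choice (i) is a system of equalities. Since the skeleton is connected, this system is contradictory or fixes each of its name variables to a constant.

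Forbid a choice if it is contradictory or violates a domain. Forbid a pair of choices if they fix the same name variable to different constants. Together with the pipe constraints, this is a 2-SAT instance of polynomial size. Given a satisfying assignment, choose any remaining name variables freely from their domains. Undoing the steps yields a solution. ∎

*Proof of Theorem 1.* For each threshold, Lemmas 1 and 2 reduce the task to checking the hole bounds and finding arcs. Section 3.3 finds the arcs in case (B), and Lemmas 5 and 6 find them in case (A).

Let t* be the smallest feasible threshold. Changing pixel i costs at least m_i, so t* ≤ OPT. Our segmentation changes only pixels with m_i ≤ t*, and each such change costs at most M_i ≤ κ m_i. Its cost is therefore at most κ·OPT. ∎

**Intuition.** Holes never put labels in conflict, because a label can always give up part of an unnecessary loop. Connections do. Two labels compete only for the capacity of a face. With more labels, the order in which their connections pass one another also matters. Pipes record this order, and names keep every island in its own face.

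## 4. Hardness

Both parts of Theorem 2 use planar monotone rectilinear 3-SAT, which is NP-complete [3]. The variables lie on a line, and each clause has at most three literals, all positive or all negative. Positive clauses are drawn above the line and negative clauses below, without crossings.

*Proof of Theorem 2(a).* Let the variables be x_1, …, x_n. We construct a connected plane graph P. Place *terminals* t_0, …, t_n on the line. For each j, place a literal vertex x_j above the line and a literal vertex x̄_j below it, both adjacent to t_{j−1} and t_j. Join x_j to x̄_j by a *wall* edge. Add a terminal for each clause, adjacent to its literals.

Thicken the vertices into discs and the edges into bands. A scaled orthogonal drawing puts this picture on a grid of polynomial size. Assign potentials as follows, where "prefers" means Potts type with margin M.

- The faces of P prefer label 3.
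- The walls prefer label 2.
- A small core in the interior of each terminal disc prefers label 1.
- The literal discs have potential θ.
- All other pixels have zero potentials.

Suppose the formula is satisfiable. The terminals and true literals induce a connected subgraph, and we take a spanning tree T of it. Adding all walls to T gives a spanning tree of P. The duals of the remaining edges form a spanning tree of the dual graph.

Let S_1 be the cores together with a thin neighborhood of T. Let S_3 be the faces, joined by narrow strips across the remaining edges. These are disjoint discs. Label the annulus between them 2. Inside one terminal disc, extend S_1 until it touches a face. Now all three regions are discs, and the other labels are unused. This segmentation is feasible and has cost at most m.

Conversely, take a feasible segmentation of cost less than M. Faces, walls and cores keep their labels, and label 3 avoids the literal discs. Call a literal true if S_1 meets its disc. A path in S_1 from a clause core to the core of t_0 must enter a literal disc of that clause. So every clause has a true literal.

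Suppose both x_j and x̄_j are true. Take a path in S_1 between their discs, and close it through the two discs and along the wall. This closed curve avoids the interior of S_3. A short segment across the wall crosses the curve exactly once, and has both ends in the interior of S_3. This contradicts the connectedness of S_3. The true literals therefore extend to a satisfying assignment. ∎

*Proof of Theorem 2(b).* Use a background label with no bounds. Every variable, clause and literal occurrence gets its own label, with component bound two, no hole bound, and three confident pieces. Confident pixels have margin one. The *gaps* described below have zero potentials, and the rest of the image is confident background.

The three pieces of a variable lie in a row. They are separated by two rectangular gaps, one for each of its literals. The three pieces of a clause form a ring, separated by one gap for each of its literals. Any spare position in the ring is background.

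An occurrence has one long piece, running from the side of its clause gap to the side of its literal gap. It also has a small piece on the opposite side of each of these gaps. The given planar layout accommodates all of this on a grid of polynomial size.

At cost zero, each of these labels must join two of its pieces through a gap. A variable or clause label that passes along a gap blocks every occurrence there. If it does not use the gap, all the occurrences there can cross in parallel.

Given a satisfying assignment, route each variable through the gap of its false literal, and each clause through the gap of a true literal. Each true occurrence crosses its literal gap, and each false occurrence crosses its clause gap.

Conversely, take a feasible segmentation of cost zero. For each variable, declare false one literal whose gap it uses. Each clause uses some gap. The occurrence blocked there must cross its literal gap, so that literal is true. ∎

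## 5. Extensions and Outlook

The argument of Section 3.3 works face by face. It therefore handles arbitrary component bounds on any number of labels, at every threshold where no face touches more than two labels with finite bounds.

For potentials of Potts type, we leave open the case of a fixed number of bounded labels, at least three, when some bound exceeds one. Like the optimality theorem of [8], our guarantees do not cover pairwise terms or three-dimensional images. We have not optimized or implemented the algorithm. The empirical results on synchronized planarity solvers in [18] suggest that an implementation would be worth trying.
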